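# Recognizing deviation measures in multichain Markov Decision Processes is EXPTIME-hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Linear Program for a multichain Markov Decision Process has two groups of variables. Altman and Spieksma showed that the state-action frequencies of a policy and a shift of its deviation measure, when finite, form a feasible solution. They asked whether every solution arises in this way. We prove that deciding this for a given rational solution is EXPTIME-hard, so no polynomial-time test exists. The problem is EXPTIME-complete for models in which every policy ends in one of two absorbing states, whereas with a single absorbing state the answer is always yes. We then show for absorbing models that minimizing the bias among the optimal policies of a constrained average cost problem is EXPTIME-complete, already with one constraint. Both lower bounds concern exact answers. They hold with two actions and with probability 3/4 of absorption at every step.

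**Keywords:** Multichain Markov Decision Processes, deviation measure, bias, constraints, linear programming, computational complexity.

## INTRODUCTION

Finite Markov Decision Processes (MDPs) with average costs, with or without constraints, can be solved by the Linear Program of Hordijk and Kallenberg [9,10]. Its variables form two vectors, $z$ and $\zeta$. The first is well understood. The feasible values of $z$ are exactly the state-action frequencies of policies, and a policy with prescribed frequencies can be found efficiently [4,13].

Altman and Spieksma [1] gave a meaning to the second vector. They attached to an arbitrary policy a deviation measure, which records the accumulated difference between the state-action probabilities and their long-run averages. When it is finite, adding a large multiple of the frequencies turns it into a feasible $\zeta$. After their Theorem 3 they asked whether every feasible $(z,\zeta)$ is obtained from a policy. We call the solutions that are so obtained *realizable*.

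Our first subject is this question. Solutions that are not realizable are easy to find (Section 2), and one might hope to exclude them by further variables and constraints. We show that this cannot be done efficiently: realizability is EXPTIME-hard. Since $\mathrm P\ne\mathrm{EXPTIME}$, the conclusion rests on no unproved hypothesis.

Our second subject is the use of the deviation measure in optimization. Its inner product with the cost is the bias, the usual criterion for choosing among average optimal policies. Without constraints, a bias optimal policy can be computed by linear programming [5]. We show that a single constraint makes the minimization of the bias EXPTIME-hard. For absorbing models we give a matching upper bound.

We know of no earlier hardness result for either problem. Baier et al. [2] proved PSPACE-hardness and an exponential upper bound for conditional expected rewards. Piribauer and Baier [15] proved Skolem-hardness for related problems with weights of both signs. Those reductions store information in accumulated weights, while the only accumulated quantity here is time. The closest result is that of Balaji et al. [3], who showed that finding an optimal first action is EXPTIME-complete when a finite horizon is given in binary. From them we take the idea of running a computation inside the optimality equation. Our encoding of a word by a number goes back to [12,16].

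The theorem of [3] compares two optimal values, each with exponentially many digits. We have to compare one optimal value with a *short* rational number, and our problems have no horizon. This raises two difficulties. First, the optimal value adds up all intermediate results of the simulated computation. We use a quadratic identity to make their sum known in advance. Second, a computation that starts at a late epoch $T$ is multiplied by a survival probability that has exponentially many digits. We cancel this factor by a telescoping sum over epochs $k,k^2,k^3,\dots$.

Section 1 describes the model, and Section 2 states the results. Section 3 contains the simulation, which is embedded in an MDP in Section 4. Section 5 proves the upper bounds.

## 1. MODEL AND ASSUMPTIONS

The state space $\mathbf X$ and the action sets are finite, and $P_{yav}$ is the probability of moving from $y$ to $v$ under action $a$. The state and action at epoch $t\ge1$ are $X_t$ and $A_t$, and $X_1$ has distribution $\beta$. A policy $u$ may be randomized and depend on the history. All data are rational and written in binary. We write $\|\cdot\|$ for the sum of the absolute values of the entries, and $(\cdot)^+$ for the entrywise positive part. EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}}$, and hardness refers to polynomial-time many-one reductions.

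Let
$$f^T(y,a)=\frac1T\sum_{t=1}^TP^u_\beta(X_t=y,A_t=a).$$
As in [1], $u$ has *frequencies* $f$ and *deviation measure* $r$ if, along some sequence $T\to\infty$,
$$f^T\to f,\qquad \frac1T\sum_{t=1}^Tt\,(f^t-f)\to r.$$

Given costs $c,d^1,\dots,d^K$ and numbers $V_1,\dots,V_K$, the constrained problem **COP** is to minimize $\limsup_T c\cdot f^T$ subject to $\limsup_T d^k\cdot f^T\le V_k$ for all $k$. The *bias* of a policy is $c\cdot r$.

We call a model *absorbing* if it has a set $O$ of absorbing states, each with a single action, that is reached with probability one from every state under every policy. The other states, and their state-action pairs, are *live*. Let $\tau$ be the number of epochs spent in live states. For live pairs put
$$x_t(y,a)=P^u_\beta(X_t=y,A_t=a),\qquad x=\sum_{t\ge1}x_t.$$
We call $x$ the *total* of $u$. We use three standard facts about absorbing models (see [6,11]).

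**(F1)** Under every policy, absorption within $|\mathbf X|$ steps has probability at least $p_{\min}^{|\mathbf X|}$, where $p_{\min}$ is the least positive transition probability. Thus $\tau$ has geometric tails, uniformly in the policy.

**(F2)** The sequences $(x_t)$ generated by policies are exactly the nonnegative solutions of
$$\sum_ax_1(v,a)=\beta(v),\qquad \sum_ax_{t+1}(v,a)=\sum_{y,a}x_t(y,a)P_{yav}\qquad(v\text{ live}).\tag{1.1}$$
In particular, they form a convex set.

**(F3)** The totals of policies are exactly the nonnegative solutions of
$$\sum_{y,a}(\delta_y(v)-P_{yav})\,x(y,a)=\beta(v)\qquad(v\text{ live}).\tag{1.2}$$
Each solution is the total of the stationary policy that chooses $a$ at $y$ with probability proportional to $x(y,a)$.

## 2. THE LINEAR PROGRAM AND ITS REALIZABLE SOLUTIONS

The feasible set $\Pi_\beta$ of the Linear Program consists of the pairs $z,\zeta\ge0$ such that, for all $v\in\mathbf X$,
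$$\sum_{y,a}(\delta_y(v)-P_{yav})\,z(y,a)=0,\tag{2.1.a}$$
$$\sum_az(v,a)+\sum_{y,a}(\delta_y(v)-P_{yav})\,\zeta(y,a)=\beta(v).\tag{2.1.b}$$
A solution $(z,\zeta)\in\Pi_\beta$ is *realizable* if some policy has frequencies $z$ and a finite deviation measure $r$ with $\zeta=r+\gamma z$ for a real number $\gamma$. In the notation of [1], this says that $(z,\zeta)=(\bar f(\beta,u),Y(\beta,u))$.

The entries of $r$ sum to zero and those of $z$ sum to one, so necessarily $\gamma=\|\zeta\|$. The question is therefore whether the given vectors $z$ and $\zeta-\|\zeta\|z$ are the frequencies and the deviation measure of one policy.

In an absorbing model define, for $o\in O$,
$$m(o)=E^u_\beta\big[\tau\,1\{X_{\tau+1}=o\}\big]=\sum_{t\ge1}t\sum_{y,a}x_t(y,a)P_{yao}.$$

**Lemma 1:** *Consider an absorbing model.*

*(i) Every policy has unique frequencies $f$ and a unique, finite deviation measure $r$. On live pairs $f=0$ and $r=x$. For $o\in O$,*
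$$f(o)=\beta(o)+\sum_{y,a}x(y,a)P_{yao},\qquad r(o)=-m(o).$$

*(ii) If $(z,\zeta)\in\Pi_\beta$, the restriction of $\zeta$ to live pairs satisfies (1.2). The solution is realizable if and only if some policy has this restriction as its total and satisfies*
$$m(o)=\|\zeta\|\,z(o)-\zeta(o),\qquad o\in O.\tag{2.2}$$

**Proof:** By (F1), the state-action probabilities converge geometrically fast to the stated $f$. Hence $r$ is the sum over $t$ of their differences from $f$. For $o\in O$,
$$f(o)-P^u_\beta(X_t=o)=\sum_{s\ge t}\sum_{y,a}x_s(y,a)P_{yao},$$
and summing over $t$ proves (i).

By (2.1.a), $z$ is invariant under a stationary policy, so it vanishes on live pairs. Then (2.1.b) reduces to (1.2) at live states. At $o\in O$ it says that any policy whose total agrees with $\zeta$ has $f(o)=z(o)$. Now (ii) follows from (i). ■

**Remark:** Summed over $O$, both sides of (2.2) equal $\|x\|$. So if $|O|=1$, every feasible solution is realizable. Suppose instead that $z$ is positive at two absorbing states. Increasing $\zeta$ at one of them preserves feasibility, and eventually makes the right side of (2.2) at the other exceed $\|x\|$. The resulting solution is not realizable.

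We study two decision problems.

**RP:** Given a model, $\beta$ and $(z,\zeta)\in\Pi_\beta$, decide whether $(z,\zeta)$ is realizable.

**BP:** Given an absorbing model, $\beta$, a feasible instance of COP and a number $B$, decide whether some optimal policy for COP has bias at most $B$.

**Theorem 2:** *RP is EXPTIME-hard. For absorbing models with two absorbing states it is EXPTIME-complete. Hardness holds even if each state has at most two actions and every action at a live state leads to absorption with probability $3/4$.*

**Theorem 3:** *BP is EXPTIME-complete. Hardness holds with a single constraint and under all the restrictions on the model listed in Theorem 2.*

**Corollary 4:** *Neither RP nor BP can be solved in polynomial time. In particular, no polynomial-time procedure turns a model, $\beta$ and $(z,\zeta)$ into a rational linear system, with any auxiliary variables, that is feasible exactly when $(z,\zeta)$ is realizable.*

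**Proof:** Linear feasibility is decidable in polynomial time, and $\mathrm P\ne\mathrm{EXPTIME}$ by the time hierarchy theorem [8]. ■

In [1] all states have the same action set. Our lower bounds carry over to that convention by adding copies of actions, with the same costs, and setting $z=\zeta=0$ on the copies. A realizing policy then never uses a copy.

## 3. A RECURSION WHOSE SUM IS KNOWN IN ADVANCE

Fix a language $\mathcal L\in\mathrm{EXPTIME}$.

**Lemma 5:** *There are a constant $n_0$ and a polynomial $\pi$, depending only on $\mathcal L$, with the following property. Given an input word of length $L$ and a rational $\eta\in(0,1)$, one can compute in polynomial time a rational $n_0\times n_0$ matrix $G$, a rational vector $v^0\ge0$ and a rational $S^*>0$. The entries of $G$ and $v^0$ are at most $\eta$ in absolute value. Put*
$$v^{n+1}=(Gv^n)^+,\qquad S_T=\sum_{n=0}^T\|v^n\|.\tag{3.1}$$

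*(i) If the input is not in $\mathcal L$, then $S_T<S^*$ for all $T$.*

*(ii) If the input is in $\mathcal L$, then $S_T>S^*$ for all $T\ge2^{\pi(L)}$.*

**Proof:** We simulate an automaton with a finite control and a queue of bits $\pm1$. Its *mode* is the pair formed by the control state and the first bit of the queue. In each step it removes the first bit, appends a nonempty word and changes its control state. The word and the new state depend only on the mode. It runs forever, and its queue never gets shorter.

The Appendix gives such an automaton for $\mathcal L$. Its initial configuration is computable in polynomial time and has at least four bits in the queue. It enters an accepting control state within $2^{\pi(L)}$ steps if the input is in $\mathcal L$, and never otherwise.

*Encoding the queue.* Let $b=\lceil56/\eta\rceil$ and $\theta=b^{-2}$. For a queue $(\sigma_0,\dots,\sigma_{\ell-1})$ put
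$$\sigma=\sigma_0,\qquad U=\sum_{j<\ell}\sigma_jb^{-j},\qquad\varepsilon=b^{-\ell}.$$
Then $|U-\sigma|\le1/3$, so $\sigma$ is the sign of $U$. Suppose the current mode appends $(\omega_1,\dots,\omega_k)$, and put $\alpha=\sum_i\omega_ib^{1-i}$, so that $|\alpha|\le4/3$. With primes denoting the next configuration,
$$U'=b(U-\sigma+\alpha\varepsilon),\qquad\varepsilon'=b^{1-k}\varepsilon.$$
Squaring the first equation and using $\sigma U=|U|$ gives the identity on which the proof rests:
$$|U|=\tfrac12\big(1+U^2-\theta U'^2\big)+\psi,\qquad \psi:=\alpha\varepsilon(U-\sigma)+\tfrac12\alpha^2\varepsilon^2.\tag{3.2}$$

We keep four registers,
$$(\rho_1,\rho_2,\rho_3,\rho_4)=(U,\ b^2\varepsilon,\ b^2\varepsilon U,\ b^2\varepsilon^2).$$
Since $\ell\ge4$, we have $|\rho_j|\le2$ and $|b^2\psi|\le1$. In a fixed mode, $\sigma$, $\alpha$ and $k\ge1$ are constants. The following are therefore linear forms in $(1,\rho)$:
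$$\begin{aligned}
\rho_1'&=b(\rho_1-\sigma)+\alpha\rho_2/b,&\rho_2'&=b^{1-k}\rho_2,\\
\rho_3'&=b^{2-k}(\rho_3-\sigma\rho_2+\alpha\rho_4),&\rho_4'&=b^{2-2k}\rho_4,\\
b^2\psi&=\alpha(\rho_3-\sigma\rho_2)+\tfrac12\alpha^2\rho_4.
\end{aligned}\tag{3.3}$$

*One step of the automaton.* Represent a configuration by the vector $\xi=(1,(\chi_p)_p,\sigma,\rho)$, where $\chi_p$ is the indicator that the control state is $p$. For a mode $(p,s)$, the linear form
$$D_{p,s}(\xi)=(1-\chi_p)+\tfrac12(1-s\sigma)$$
is zero if $(p,s)$ is the current mode, and at least one otherwise. Let $\mathrm{acc}(p)$ be 1 if $p$ is accepting and 0 if not. To each mode $(p,s)$ attach the following thirteen forms, with (3.3) written for that mode:
$$1;\qquad2\pm\rho_j'\ \ (j=1,\dots,4);\qquad\rho_1'+\tfrac12,\quad\rho_1'-\tfrac12,\quad2-\rho_1';\qquad1-b^2\psi+\mathrm{acc}(p).\tag{3.4}$$
The repetition of $2-\rho_1'$ is intended. The absolute values of the coefficients of each such form $\varphi$ sum to at most $4b$. Hence $|\varphi(\xi)|\le8b$ in every configuration.

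Let $F$ be the matrix whose rows are the forms $\varphi-8bD_{p,s}$, over all modes and their thirteen forms. Its number of rows is a constant $n_0$. Put $h=(F\xi)^+$. The entries of $h$ belonging to the current mode are the positive parts of (3.4), and all other entries are zero.

The next configuration is a linear function of $h$:

- The constant 1 and the $\chi_p'$ are sums of entries belonging to the form 1.
- The register $\rho_j'$ is half the difference of the entries for $2+\rho_j'$ and $2-\rho_j'$, summed over the modes.
- Since $|\rho_1'|\ge2/3$, we have $\sigma'=2(\rho_1'+\frac12)^+-2(\rho_1'-\frac12)^+-1$, again summed over the modes.

Thus $\xi'=F_1h$ for a matrix $F_1$ with entries at most 2 in absolute value. The absolute row sums of $F$ are at most $28b$, so the entries of $FF_1$ are at most $56b$ in absolute value. Let $h^n$ be the value of $h$ at step $n\ge0$. Its entries are at most 4. Therefore
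$$G=\theta FF_1,\qquad v^n=\tfrac\eta4\,\theta^nh^n$$
satisfy (3.1) and the required bounds.

*The sum.* The three forms in the third group of (3.4) contribute $2+|U'|$ to $\|h\|$. With subscripts for the step,
$$\|h^n\|=20+|U_{n+1}|-b^2\psi_n+\mathrm{acc}_n,\qquad1\le\|h^n\|\le24.$$
Apply (3.2) to $|U_{n+1}|$, multiply by $\theta^n$ and sum. The squares telescope. So do the terms in $\psi$, because $b^2\theta=1$. We obtain
$$\sum_{n\ge0}\theta^n\|h^n\|=\Big[\frac{41}{2(1-\theta)}+\frac{U_1^2}2-b^2\psi_0\Big]+\sum_{n\ge0}\theta^n\mathrm{acc}_n.\tag{3.5}$$
Let $S^*$ be $\eta/4$ times the bracket. It is positive and is computed from the first step of the automaton.

If the input is not in $\mathcal L$, then $\sum_n\|v^n\|=S^*$. All terms are positive, which proves (i). Otherwise $\mathrm{acc}_n=1$ for some $n\le2^{\pi(L)}$. The last sum in (3.5) is then at least $\theta^n$. The terms on the left after the $n$-th add up to at most $24\theta^{n+1}/(1-\theta)<\theta^n$. This proves (ii). ■

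## 4. THE LOWER BOUNDS

### 4.1. A family of models

Let $I$ be a finite set, whose elements we call *gates*. Put
$$N=|I|+1,\qquad\eta=\frac1{4000N^2}.$$
Take numbers $H_{ij}$ and $\kappa_i$, for $i,j\in I$, with $|H_{ij}|\le\eta$ and $0\le\kappa_i\le1/2$.

The live states are the gates and one further state $*$, and $\beta$ is uniform on them. The absorbing states are $o_+$ and $o_-$.

- Action 0 is available at every live state. It leads to each live state with probability $1/(4N)$ and to each of $o_\pm$ with probability $3/8$.
- Action 1 is available at the gates. At gate $i$ it modifies these probabilities by adding $H_{ij}$ for $j\in I$, subtracting $\sum_jH_{ij}$ for $*$, and adding $\pm\kappa_i/2$ for $o_\pm$.

These are probability distributions, and the model satisfies the restrictions of Theorem 2.

For a policy and a gate $i$, write
$$p_i(t)=P^u_\beta(X_t=i),\qquad q_i(t)=x_t(i,1),\qquad Q_i=\sum_tq_i(t),\qquad M=\sum_{i,t}t\,\kappa_iq_i(t).$$
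Let $\mu_t=4^{1-t}/N$. The process is live at epoch $t$ with probability $4^{1-t}$, so
$$p_i(1)=\mu_1,\qquad p_i(t+1)=\mu_{t+1}+\sum_jH_{ji}q_j(t),\qquad|p_i(t)-\mu_t|\le10^{-3}\mu_t.\tag{4.1}$$
By summing over $t$, the vector $Q$ determines the total $x$. Moreover,
$$f(o_\pm)=\tfrac12(1\pm\kappa\cdot Q),\qquad m(o_\pm)=\tfrac12\big(\tfrac43\pm M\big).\tag{4.2}$$
Realizability thus amounts to attaining prescribed values of $Q$ and $M$.

We study this through Lagrange multipliers $\lambda_i$. Suppose that the numbers $w_i(t)$, $t\ge1$, vanish for large $t$ and satisfy
$$w_i(t)=\Delta_i(t)^+,\qquad\Delta_i(t):=\lambda_i-\kappa_it+\sum_jH_{ij}w_j(t+1).\tag{4.3}$$
Put $W=\sum_{i,t}\mu_tw_i(t)$.

**Lemma 6:** *Under every policy,*
$$\lambda\cdot Q-M=W-\sum_{i,t}\big[w_i(t)p_i(t)-\Delta_i(t)q_i(t)\big],\tag{4.4}$$
*and each bracket is nonnegative.*

**Proof:** By (4.3) and (4.1),
$$\sum_{i,t}(\lambda_i-\kappa_it)q_i(t)=\sum_{i,t}\Delta_i(t)q_i(t)-\sum_{j,t}w_j(t+1)\big(p_j(t+1)-\mu_{t+1}\big).$$
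Since $p_j(1)=\mu_1$, this is (4.4). The brackets are nonnegative because $0\le q_i(t)\le p_i(t)$. ■

### 4.2. Choice of the parameters

**Lemma 7:** *From an input word one can compute in polynomial time $I,H,\kappa,\lambda$ and a rational $W^*$ such that (4.3) has a solution, vanishing for large $t$, with the following properties.*

*(i) If the input is not in $\mathcal L$, then $W<W^*$. If it is in $\mathcal L$, then $W^*<W\le W^*+\eta/N$.*

*(ii) There are two gates $e_3,e_4$ with $\Delta_{e_D}(t)=(D-t)/2$ for $D=3,4$ and all $t$. Every other gate has $\Delta_i(1)=0$.*

**Proof:** All parameters not specified below are zero. A *clock* with deadline $D$ and slope $s$ is a gate with $\kappa_i=s$ and $\lambda_i=sD$. Let $e_3$ and $e_4$ be clocks with deadlines 3 and 4 and slope $1/2$. Then $w_{e_D}(t)=(D-t)^+/2$, so for $t\ge1$
$$2w_{e_3}(t+1)=1\{t=1\},\qquad w_{e_4}(t+1)-2w_{e_3}(t+1)=\tfrac12\,1\{t=2\}.\tag{4.5}$$

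*Blocks.* The remaining gates are divided into blocks. A block is specified by an integer $T\ge3$, a slope $s>0$ with $2s(T+1)\le\eta$, and a recursion (3.1) in which $G$ and $v^0\ge0$ have entries at most $\eta/2$ in absolute value. Note that $\|v^n\|\le(N\eta)^{n+1}$, so all its sums $S_n$ are at most 1.

The block has three clocks of slope $s$, with deadlines $T,T+1,T+2$. The clock $i$ with deadline $D$ is given $H_{ie_3}=-2s(D-1)$. By (4.5),
$$\Delta_i(1)=0,\qquad\Delta_i(t)=s(D-t)\quad(t\ge2).$$

The block also has one gate for each coordinate $i$ of the recursion. Its row of $H$ has the entries

- $G_{ij}/4$ at the gate of coordinate $j$;
- $v_i^0,\,-2v_i^0,\,v_i^0$ at the three clocks;
- $-\eta/2$ at $e_4$ and $\eta$ at $e_3$.

Since $(T-1-t)^+-2(T-t)^++(T+1-t)^+=1\{t=T\}$, equation (4.3) for these gates reads
$$\Delta_i(t)=s\,v_i^0\,1\{t=T\}-\tfrac\eta4\,1\{t=2\}+\tfrac14\sum_jG_{ij}w_j(t+1).$$
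It is solved by
$$w_i(T-n)=s\,4^{-n}v_i^n\quad(0\le n\le T-3),\qquad w_i(t)=0\quad(t\le2\text{ or }t>T).$$
Indeed, at $t=2$ the last sum contributes at most $\eta/8$, so $w_i(2)=0$. Consequently $\Delta_i(1)=0$, and (ii) holds.

For $D\ge2$ we have
$$\sum_{t\ge2}4^{-t}(D-t)^+=\frac D{12}-\frac7{36}+\frac49\,4^{-D}.$$
The contribution of the block to $W$ is therefore
$$\frac{4s}N\Big[\frac{3T-4}{12}+4^{-T}\Big(\frac7{12}+S_{T-3}\Big)\Big].\tag{4.6}$$

*Cancelling the factors $4^{-T}$.* Let $J=\pi(L)+2$. We use $J-1$ blocks of dimension one and a last block of dimension $n_0$. This fixes $N$ and $\eta$. Let $k\ge3$ be the least integer with $\vartheta:=4^{1-k}\le\eta/2$. Block $j$ has $T=T_j:=k^j$ and a slope $s_j$ to be chosen.

In blocks $1,\dots,J-1$ take $G=v^0=\vartheta$. Summing the geometric series gives
$$4^{-T_j}\Big(\frac7{12}+S_{T_j-3}\Big)=\Gamma_1\,4^{-T_j}-\Gamma_2\,4^{-T_{j+1}},$$
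where
$$\Gamma_1=\frac7{12}+\frac\vartheta{1-\vartheta},\qquad\Gamma_2=\frac1{\vartheta(1-\vartheta)}.$$
In block $J$ take the recursion of Lemma 5, with $\eta/2$ in place of $\eta$. Choose positive slopes with
$$s_{j+1}\Gamma_1=s_j\Gamma_2\quad(j\le J-2),\qquad s_J\big(\tfrac7{12}+S^*\big)=s_{J-1}\Gamma_2,$$
and scale them by a common factor so that $2s_j(T_j+1)\le\eta$ for all $j$. All these parameters have polynomially many digits.

The sum of the contributions (4.6) now telescopes:
$$W=W^*+\frac{4s_J}N\,4^{-T_J}\big(S_{T_J-3}-S^*\big).\tag{4.7}$$
Here $S$ refers to the last block, and
$$W^*=\sum_{t\le3}\mu_t\big(w_{e_3}(t)+w_{e_4}(t)\big)+\sum_{j=1}^J\frac{s_j(3T_j-4)}{3N}+\frac{4s_1}N\,\Gamma_1\,4^{-k}.$$
This number is computable in polynomial time. Since $T_J-3\ge2^{\pi(L)}$, Lemma 5 gives the sign of $W-W^*$. The upper bound in (i) follows from $s_J\le\eta$ and $S_{T_J-3}\le1$. ■

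### 4.3. Prescribing the totals

An instance of RP specifies every $Q_i$, and these numbers must also be short. The ties in Lemma 7(ii) allow this. Put $t_i=D$ for $i=e_D$ and $t_i=1$ for all other gates, so that $\Delta_i(t_i)=0$. Define
$$Q_i^*=\sum_{t<t_i}\mu_t+\tfrac12\mu_{t_i}.$$

**Lemma 8:** *There are policies $u^*$ and $g$, both with $Q=Q^*$, such that $\lambda\cdot Q-M$ equals $W$ under $u^*$ and is at most $W-1/(100N)$ under $g$.*

**Proof:** For $\phi\in[0,1]^I$ define a Markov policy as follows. At gate $i$ and epoch $t_i$ it uses action 1 with probability $\phi_i$. At other epochs it uses action 1 exactly when $\Delta_i(t)>0$. All brackets in (4.4) vanish under this policy, and $Q$ is continuous in $\phi$.

We claim that $Q_i<Q_i^*$ whenever $\phi_i=0$, and $Q_i>Q_i^*$ whenever $\phi_i=1$. If $t_i=1$, then $Q_i^*=1/(2N)$, while (4.1) gives $Q_i\le1.001/(3N)$ in the first case and $Q_i\ge1/N$ in the second. If $i=e_D$, then $Q_i$ is within $1/(750N)$ of $\sum_{t<D}\mu_t$ in the first case, and of $\sum_{t\le D}\mu_t$ in the second. The claim follows because $\mu_D/2\ge1/(128N)$.

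The Poincaré–Miranda theorem [14] states that a continuous map from $[0,1]^I$ to $\mathbb R^I$ has a zero if its $i$-th coordinate is nonpositive on the face $\phi_i=0$ and nonnegative on the face $\phi_i=1$, for every $i$. Applied to $Q-Q^*$, it gives $u^*$.

Let $g$ be the stationary policy with the same total as $u^*$. Under $u^*$ the expected number of visits to $e_3$ is at most $2/N$. The expected number of those with action 0 is at least $0.999\sum_{t\ge4}\mu_t\ge1/(50N)$. So $g$ uses action 0 at $e_3$ with probability at least $1/100$. Since $\Delta_{e_3}(1)=1$, its bracket in (4.4) for $e_3$ and $t=1$ is at least $1/(100N)$. ■

### 4.4. The reductions

**Proof of hardness in Theorem 2.** Take the model of Lemma 7. Put
$$M^*=\lambda\cdot Q^*-W^*,\qquad z(o_\pm)=\tfrac12(1\pm\kappa\cdot Q^*),\qquad m_\pm=\tfrac12\big(\tfrac43\pm M^*\big).$$
The numbers $z(o_\pm)$ are the absorption probabilities of $u^*$, so they are positive. On live pairs let $z=0$ and let $\zeta$ be the total determined by $Q^*$. Finally put
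$$\gamma=\max_\pm\frac{m_\pm}{z(o_\pm)},\qquad\zeta(o_\pm)=\gamma z(o_\pm)-m_\pm.$$
Then $(z,\zeta)\in\Pi_\beta$, it is computable in polynomial time, and $\|\zeta\|=\gamma$. By Lemma 1 and (4.2), it is realizable if and only if some policy satisfies
$$Q=Q^*,\qquad\lambda\cdot Q-M=W^*.\tag{4.8}$$

If the input is not in $\mathcal L$, then $W<W^*$, and Lemma 6 excludes (4.8). If the input is in $\mathcal L$, then
$$W-\frac1{100N}<W^*<W.$$
By (F2), a suitable convex combination of the sequences generated by $u^*$ and $g$ is generated by a policy, and that policy satisfies (4.8). ■

**Proof of hardness in Theorem 3.** In the same model take $c(i,1)=-\lambda_i$, $c(o_+)=-1$ and $c(o_-)=1$, with all other costs zero. Impose the single constraint $f(o_+)\le z(o_+)$, with $z$ as above.

The average cost is $1-2f(o_+)$. So the optimal policies are those with $f(o_+)=z(o_+)$, and $u^*$ is one of them. By Lemma 1 and (4.2), the bias of any policy is $M-\lambda\cdot Q$. By Lemmas 6 and 8, its minimum over the optimal policies is $-W$. This is at most $B:=-W^*$ exactly when the input is in $\mathcal L$. ■

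**Remark:** For inputs in $\mathcal L$, realizing policies must remain nonstationary for an exponentially long time. Let $D=T_{J-1}$ and $s=s_{J-1}$. Since $s_J\le4^ks$, equation (4.7) shows that the brackets in (4.4) sum to at most $4^{-D-2}s/N$ under a realizing policy. Suppose the clock with deadline $D$ used action 1 with the same probability at epochs $D-1$ and $D+1$. Then those two brackets alone would sum to at least $0.999\cdot4^{-D}s/N$.

## 5. A LINEAR PROGRAM OF EXPONENTIAL SIZE

The next Lemma shows that exponentially many epochs suffice. It uses the principle that costs growing with time eventually dictate the choice of actions. This principle underlies the ultimately stationary policies of Feinberg and Shwartz [7] and the saturation points of [2].

**Lemma 9:** *Consider an absorbing model, rational vectors $c_0,c_1$, and a nonempty set $\mathcal P$ of totals defined by adding rational linear inequalities to (1.2) and $x\ge0$. The minimum of*
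$$\Phi(u)=\sum_t(c_0+tc_1)\cdot x_t$$
*over policies with total in $\mathcal P$ is attained, and can be computed exactly in exponential time.*

**Proof:** The set in (F2) is compact in the product topology. By (F1), the total and $\Phi$ are continuous on it. So an optimal policy $u$ exists.

Using linear programming, delete every live pair whose coordinate vanishes on $\mathcal P$. Live states left without actions cannot be reached and are deleted too. Averaging solutions that maximize the individual coordinates gives a strictly positive $x^0\in\mathcal P$ of polynomial size.

Let $V(y)$ be the least expected sum of the costs $c_1$ from $y$ until absorption, with $V=0$ on $O$. It is computable in polynomial time. Put
$$\Delta(y,a)=c_1(y,a)+\sum_vP_{yav}V(v)-V(y),\qquad c'(y,a)=c_0(y,a)+V(y).$$
Then $\Delta\ge0$, and every live state has an action with $\Delta=0$. Summation by parts, using (1.1), gives
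$$\Phi=c'\cdot x+\sum_tt\,\Delta\cdot x_t.\tag{5.1}$$

By (F1) we can compute an integer $\Lambda\le2^{\mathrm{poly}}$ that bounds all of the following: $E\tau$ from every state under every policy, $|\Phi|$ under every policy, the entries of $|c'|$, and the reciprocals of the positive entries of $x^0$ and $\Delta$. Put $T=7\Lambda^4$.

Let $p$ be the probability that $u$ uses an action with $\Delta>0$ after epoch $T$. We claim that $p=0$. Suppose not. Let $u'$ follow $u$ until the first epoch after $T$ at which $u$ would use such an action, and from that epoch on use only actions with $\Delta=0$. The totals $x,x'$ of $u,u'$ satisfy $\|x-x'\|\le2\Lambda p$. By (5.1),
$$\Phi(u')\le\Phi(u)+2\Lambda^2p-pT/\Lambda\le\Phi(u)-5\Lambda^3p.\tag{5.2}$$

Put $\epsilon=2\Lambda^2p$. The vector $x^0+(x-x')/\epsilon$ is nonnegative and satisfies (1.2), so it is the total of a policy $u''$. Mixing $u'$ and $u''$ in the proportions $1:\epsilon$ gives the total $(x+\epsilon x^0)/(1+\epsilon)$, which lies in $\mathcal P$. The optimality of $u$ therefore implies
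$$\Phi(u')\ge\Phi(u)+\epsilon\big(\Phi(u)-\Phi(u'')\big)\ge\Phi(u)-4\Lambda^3p.$$
This contradicts (5.2) and proves the claim.

Consider now the following program.

**LPT:** Find $x_1,\dots,x_T,\hat x\ge0$ that minimize $c'\cdot x+\sum_{t\le T}t\,\Delta\cdot x_t$, where $x=\sum_{t\le T}x_t+\hat x$, subject to (1.1) up to epoch $T$ and
$$x\in\mathcal P,\qquad\Delta\cdot\hat x=0,\qquad\sum_{y,a}(\delta_y(v)-P_{yav})\hat x(y,a)=\sum_{y,a}x_T(y,a)P_{yav}\quad(v\text{ live}).$$

By the claim, $u$ gives a feasible solution of value $\Phi(u)$. Conversely, by (F2), (F3) and (5.1), every feasible solution comes from a policy that is stationary after $T$ and has the same value. So the value of LPT is the required minimum. LPT has exponential size and can be solved in exponential time. ■

**Proof of the upper bounds in Theorems 2 and 3.** Let $O=\{o_+,o_-\}$, and let $\mathcal P$ consist of the restriction of $\zeta$ to live pairs. By (F2), the values of $m(o_+)$ over policies with this total form an interval. Lemma 9, with $c_0=0$ and $c_1(y,a)=\pm P_{yao_+}$, shows that its endpoints are attained and computes them. This decides whether (2.2) can be met at $o_+$. The equation at $o_-$ then follows, since both sides of (2.2) sum to $\|x\|$.

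For BP, the average costs are affine functions of the total by Lemma 1. Hence the optimal policies for COP are those whose total lies in a polytope $\mathcal P$, and inequalities defining $\mathcal P$ can be computed in polynomial time. The bias is $\Phi$ with $c_0=c$ and $c_1(y,a)=-\sum_{o\in O}P_{yao}c(o)$. Lemma 9 applies, for any number of absorbing states and constraints. ■

**Remark:** We have not proved an upper bound for RP with more than two absorbing states, or in models that are not absorbing. Also, our lower bounds depend on asking for an exact answer. In the models of Section 4, the epochs after $T$ contribute $O(T4^{-T})$ to $m(o_+)$. Hence the endpoints of its interval can be approximated within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.

## APPENDIX

**The queue automaton of Section 3.**

We recall the standard simulation of a tape by a queue, arranged so that every step appends at least one bit. Take a deterministic Turing machine with a single one-way infinite tape that decides $\mathcal L$ in exponential time and idles after halting. Write a configuration as a word $c_1\cdots c_m$ in which the scanned cell also carries the state. Pad the initial word with blanks so that $m\ge6$, and use a marker $\#$ as the neighbour of the two end cells. The next content of a cell is then a function of that cell and its two neighbours.

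Code all symbols by bit strings of one fixed length. The control remembers the last three symbols read in full, and the bits read so far of the next symbol. While reading that symbol it appends, one bit per step, the code of the updated middle symbol of the three. If the middle symbol is $\#$, it appends the code of $\#$, preceded in the first of these steps by the whole code of a blank.

Start with $(\#,c_1,c_2)$ in the control and $c_3\cdots c_m\#$ in the queue. After reading $m+1$ symbols, the automaton is in the same position with respect to the next configuration, lengthened by one blank. Thus $t$ steps of the machine take $O(t(m+t))$ steps of the automaton. Call a control state accepting if one of its three symbols carries the accepting state of the machine. This automaton has all the properties used in Lemma 5.
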